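\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\PQ}{\textit{PQ}}
\newcommand{\PAC}{\textit{PAC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{A Short Proof of the Separation between\\
Quantum Predictive Learning and Classical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavinsky found a relational concept class that can be learned efficiently in
the \emph{Predictive Quantum} (\PQ) model, although approximating it takes
doubly exponentially many hypotheses.

We give a short, self-contained proof of this theorem, for the same class and
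with the same parameters. In place of the original argument about spanning
forests and entropy, we test the hypotheses on random queries and apply one
union bound. The resulting bound is tight up to a constant factor in the
exponent.
\end{abstract}

\section{Introduction}

In this paper we simplify the proof of Gavinsky's unconditional separation
between quantum and classical learning~\cite{G08}.

A \emph{relational concept} tells which answers are valid for each $n$-bit
query. A learner first sees examples of an unknown concept from a known class
(the \emph{learning phase}), and then has to answer a query (the \emph{testing
phase}). Whatever a classical learner remembers can be reused for every query.
Its memory and its random bits therefore describe a \emph{hypothesis}, that is,
a function from queries to answers, and an efficient classical learner has only
$2^{\mathrm{poly}(n)}$ hypotheses at its disposal. Such a learner cannot cope
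with an \emph{unspeakable} class, one whose approximation takes
$2^{2^{\Omega(n)}}$ hypotheses. A quantum learner may use up its memory in
answering, so this obstacle does not apply to it.

\subsection{Previous work}

Quantum examples were added to Valiant's \PAC\ model~\cite{V84} by Bshouty and
Jackson~\cite{BJ95}. Gavinsky~\cite{G08} defined the predictive model \PQ\ and
showed that an unspeakable class can be learned in it efficiently. His class is
a variant of the Hidden Matching problem of Bar-Yossef, Jayram and
Kerenidis~\cite{BJK04}.

The harder half of that result is unspeakability. The proof in~\cite{G08},
which builds on~\cite{BJK04}, selects a hypothesis that approximates many
concepts and keeps the queries on which it is right for most of those concepts.
It then turns the answers into a graph, extracts a large spanning forest, and
bounds the entropy of the parities along the forest.

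Later treatments of Hidden Matching use tools of at least the same weight.
Buhrman, Regev, Scarpa and de Wolf~\cite{BRSW10} derive a sharp classical bound
from the KKL inequality. Aaronson, Buhrman and Kretschmer~\cite{ABK23} quote the
bound of~\cite{BJK04} to separate quantum from classical advice. Anselm, Ding,
Gilboa and Grewal~\cite{ADGG26} treat a low-degree variant by finding many
biased, linearly independent parities and estimating the information in them.
A recent preprint~\cite{Lim26} proves direct sum theorems using Fourier
coefficients, entropy and star forests. Like us, it exploits the fact that the
answers to random queries can seldom be crowded onto a few positions.

\subsection{Our results}

We give a new proof of the main theorem of~\cite{G08}.

\begin{theorem}[{\cite[Theorem 1.1]{G08}}]\label{t_sep}
Some unspeakable relational concept class is efficiently learnable in \PQ.
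\end{theorem}

We prove it in its explicit form \cite[Theorem 3.1]{G08}, keeping the original
class, whose concepts are given by $N$-bit strings (see Theorem~\ref{t_main}).
Our lower bound on the number of hypotheses is $2^{\sqrt N/33}$, compared with
$2^{\sqrt N/250}$ in~\cite{G08}. The separate impossibility results of that
paper, which concern other modes of learning, are neither used nor reproved
here.

The idea is to ask $k\approx\sqrt N/5$ random queries about a random concept.
A hypothesis that approximates the concept answers all of them correctly with
probability at least $(2/3)^k$. A hypothesis fixed in advance does so with
probability at most $(3/5)^k$, because most queries force it to guess a bit
that no earlier answer has touched. Hence $(10/9)^k$ hypotheses are needed. The
argument uses no graphs, entropy, Fourier analysis or concentration
inequalities.

Testing one piece of classical advice on many random instances is a known
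method. It appears in the work of Aaronson~\cite{A04} and in the multi-instance
games of Chung, Guo, Liu and Qian~\cite{CGLQ20}, and it is close to the proof of
the Chernoff bound by Impagliazzo and Kabanets~\cite{IK10}. Our count of
differences is the birthday estimate familiar from the classical lower bound
for Simon's problem~\cite{S97}. What we contribute is the observation that
these two ideas alone prove unspeakability.

The learning algorithm is a rearrangement of Gavinsky's, which rests on a
measurement due to Kerenidis and de Wolf~\cite{KW04}. We present it as a change
of variables (compare the circuit in~\cite{ABK23}) followed by Deutsch's
two-qubit procedure~\cite{D85}.

\section{Definitions}

We write $[a]=\{1,\dots,a\}$ and $\ket{\pm}=\ket0\pm\ket1$. Quantum states are
given up to normalization and global phase, and logarithms are to base $2$.

Let $X$ be a finite set of queries, $Y$ a finite set of answers, and
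$n=\lceil\log|X|\rceil$. A concept is a relation $\ell\subseteq X\times Y$. The
set of \emph{valid} answers to a query $q$ is $\ell(q)=\{y\mid(q,y)\in\ell\}$.
Asymptotic statements refer to a family of concept classes with $n\to\infty$.
Both definitions below come from~\cite{G08}.

\begin{definition}
A hypothesis $h:X\to Y$ \emph{approximates} $\ell$ if $h(q)\in\ell(q)$ for at
least $2/3$ of all $q\in X$. A set $\cH$ of hypotheses approximates a concept
class if each concept of the class is approximated by a member of $\cH$. The
class is \emph{unspeakable} if every such $\cH$ has size $2^{2^{\Omega(n)}}$.
\end{definition}

\begin{definition}
A \PQ-learner for an unknown concept $\ell$ obtains copies of the
\emph{example}
\[
  \sum_{q\in X}\frac1{\sqrt{|\ell(q)|}}\sum_{y\in\ell(q)}\ket{q,y},
\]
and afterwards is given one query. A class is \emph{efficiently learnable in}
\PQ\ if some quantum learner runs in time $\mathrm{poly}(n)$ and, for every
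concept of the class and every query, returns a valid answer with probability
at least $5/6$.
\end{definition}

\section{Concept class $\cC$}

\begin{definition}[\cite{G08}]
For a prime $N\ge5$, take $X=[N-1]$ and $Y=\ZZ_N\times\{0,1\}$. Each string
$C\in\{0,1\}^N$, with positions indexed by $\ZZ_N$, defines a concept of $\cC$:
the valid answers to $q$ are the $N$ pairs
\[
  (x,\;C_x\oplus C_{x+q}),\qquad x\in\ZZ_N .
\]
\end{definition}

\begin{theorem}\label{t_main}
The class $\cC$ is efficiently learnable in \PQ\ from three examples. Every set
$\cH$ of hypotheses that approximates $\cC$ satisfies
\[
  |\cH|\ \ge\ (10/9)^{\sqrt N/5}\ \ge\ 2^{\sqrt N/33}.
\]
\end{theorem}

As $N>2^{n-1}$, the second part shows that $\cC$ is unspeakable, and
Theorem~\ref{t_sep} follows. We prove the first part in Section~\ref{s_learn}
and the second in Section~\ref{s_unsp}.

\subsection{Efficient \PQ-learning of $\cC$}\label{s_learn}

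The learner stores its examples until the query $q$ arrives, and then treats
each of them separately. An example is the state
\[
  \sum_{j\in[N-1]}\ \sum_{x\in\ZZ_N}\ket{j,\;x,\;C_x\oplus C_{x+j}}.
\]
Since $N$ is an odd prime, each $j\in[N-1]$ has a unique representation
\[
  j\equiv(2t+1+s)\,q\pmod N,\qquad 0\le t<\tfrac{N-1}2,\quad s\in\{0,1\}.
\]
The learner replaces $\ket j$ by $\ket{t,s}$. This takes time
$\mathrm{poly}(n)$, because both the map and its inverse are given by modular
arithmetic. It then measures $t$ and $x$, and puts $a=x+(2t+1)q\in\ZZ_N$. The
two remaining qubits are in the state
\[
  \ket{0,\;C_x\oplus C_a}+\ket{1,\;C_x\oplus C_{a+q}}.
\]
Measuring the second qubit in the basis $\ket\pm$ gives $\ket-$ with probability
$1/2$, and in that case the first qubit becomes
\[
  \ket0+(-1)^{C_a\oplus C_{a+q}}\ket1 .
\]
Measuring it in the same basis reveals $C_a\oplus C_{a+q}$, so the learner has
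the valid answer $(a,\,C_a\oplus C_{a+q})$.

With $m$ examples the learner finds a valid answer with probability $1-2^{-m}$,
and otherwise it knows that it has failed. For $m=3$ the success probability is
$7/8>5/6$. \qed

\subsection{$\cC$ is unspeakable}\label{s_unsp}

Let $k=\lceil\sqrt N/5\rceil$. Choose a string $C\in\{0,1\}^N$ and queries
$q_1,\dots,q_k\in[N-1]$ uniformly and independently. Say that a hypothesis
\emph{passes} if its answers to all $k$ queries are valid for $C$. We claim that
every fixed hypothesis $h$ satisfies
\begin{equation}\label{e_pass}
  \Pr[h\text{ passes}]\le(3/5)^k .
\end{equation}

Check the answers one at a time. Checking $h(q)=(x,b)$ means reading $C$ at the
two distinct positions $x$ and $x+q$. Let $i\in[k]$, and let $S$ be the set of
positions read in the first $i-1$ checks; it is determined by
$q_1,\dots,q_{i-1}$. Condition on these queries and on the bits of $C$ in $S$.
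This fixes the results of the earlier checks, while $q_i$ and the bits outside
$S$ remain uniform and independent.

The number of differences $v-u\in\ZZ_N$ with $u,v\in S$ is at most
\[
  |S|^2\le4(k-1)^2<\frac{4N}{25}\le\frac{N-1}5 .
\]
So with probability at least $4/5$ the query $q_i$ is not such a difference. In
that case at least one of the two positions of the $i$th check lies outside
$S$, and the check fails with probability $1/2$. Thus, whatever happened
earlier, the $i$th check fails with probability at least $2/5$. This
proves~\eqref{e_pass}.

Now let $\cH$ approximate $\cC$. For every value of $C$, some member of $\cH$ is
right on at least $2/3$ of all queries, and so passes with probability at least
$(2/3)^k$ over $q_1,\dots,q_k$. By the union bound,
\[
  (2/3)^k\ \le\ \Pr[\text{some }h\in\cH\text{ passes}]\ \le\ |\cH|\cdot(3/5)^k .
\]
Hence $|\cH|\ge(10/9)^k$, which completes the proof of Theorem~\ref{t_main}.
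\qed

\section{Optimality of the bound}

Our test stops before the differences of the positions read can cover many of
the queries. A set of positions whose differences cover all the queries gives a
matching upper bound. This is a deterministic counterpart of the birthday
protocol in~\cite{BJK04}.

\begin{proposition}
The class $\cC$ is approximated by a set of at most $2^{2\lceil\sqrt N\rceil}$
hypotheses.
\end{proposition}

\begin{proof}
Let $r=\lceil\sqrt N\rceil$. Write each $q\in[N-1]$ as $q=ir-x$ with $i\in[r]$
and $0\le x<r$, and put $h_C(q)=(x,\,C_x\oplus C_{ir})$, reading positions
modulo $N$. Every answer of $h_C$ is valid for $C$, and $h_C$ is determined by
the bits of $C$ in at most $2r$ fixed positions.
\end{proof}

The smallest set that approximates $\cC$ therefore has size
$2^{\Theta(\sqrt N)}$.

\section{Open problems}

Suppose that a hypothesis only has to be right on a fraction $1/2+\gamma$ of the
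queries, where $0<\gamma\le1/2$. If we take
$k=\lceil\sqrt{\gamma(N-1)}/2\rceil$ in Section~\ref{s_unsp}, each check
succeeds with conditional probability at most $(1+\gamma)/2$, and we obtain
\[
  \log|\cH|\ \ge\ k\log\frac{1+2\gamma}{1+\gamma}
  \ \in\ \Omega\bigl(\gamma^{3/2}\sqrt N\bigr).
\]
So $\cC$ remains unspeakable at every constant accuracy above $1/2$. For Hidden
Matching, the Fourier-analytic bound of~\cite{BRSW10} is linear in $\gamma$. Can
an argument as elementary as ours achieve this dependence?

\begin{thebibliography}{ADGG26}

\bibitem[A04]{A04} S. Aaronson. Limitations of Quantum Advice and One-Way
Communication. \emph{Proceedings of the 19th IEEE Conference on Computational
Complexity}, pages 320--332, 2004.

\bibitem[ABK23]{ABK23} S. Aaronson, H. Buhrman and W. Kretschmer. A Qubit, a
Coin, and an Advice String Walk Into a Relational Problem. arXiv:2302.10332,
2023.

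\bibitem[ADGG26]{ADGG26} R. Anselm, M. Ding, D. Gilboa and S. Grewal. Optimal
and Verifiable Quantum Advantages in Communication Complexity.
arXiv:2610.05585, 2026.

\bibitem[BJ95]{BJ95} N. Bshouty and J. Jackson. Learning DNF over the Uniform
Distribution using a Quantum Example Oracle. \emph{Proceedings of the 8th Annual
Conference on Computational Learning Theory}, pages 118--127, 1995.

\bibitem[BJK04]{BJK04} Z. Bar-Yossef, T. S. Jayram and I. Kerenidis. Exponential
Separation of Quantum and Classical One-Way Communication Complexity.
\emph{Proceedings of the 36th Symposium on Theory of Computing}, pages 128--137,
2004.

\bibitem[BRSW10]{BRSW10} H. Buhrman, O. Regev, G. Scarpa and R. de Wolf.
Near-Optimal and Explicit Bell Inequality Violations. arXiv:1012.5043, 2010.

\bibitem[CGLQ20]{CGLQ20} K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight Quantum
Time-Space Tradeoffs for Function Inversion. \emph{Proceedings of the 61st
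Symposium on Foundations of Computer Science}, 2020. arXiv:2006.05650.

\bibitem[D85]{D85} D. Deutsch. Quantum Theory, the Church--Turing Principle and
the Universal Quantum Computer. \emph{Proceedings of the Royal Society of
London A 400}, pages 97--117, 1985.

\bibitem[G08]{G08} D. Gavinsky. Quantum Predictive Learning and Communication
Complexity with Single Input. arXiv:0812.3429, 2008.

\bibitem[IK10]{IK10} R. Impagliazzo and V. Kabanets. Constructive Proofs of
Concentration Bounds. \emph{Proceedings of APPROX--RANDOM}, pages 617--631,
2010.

\bibitem[KW04]{KW04} I. Kerenidis and R. de Wolf. Exponential Lower Bound for
2-Query Locally Decodable Codes via a Quantum Argument. \emph{Journal of
Computer and System Sciences 69(3)}, pages 395--420, 2004.

\bibitem[Lim26]{Lim26} The Limits of Quantum Information Reuse: Tight Direct
Sums for Hidden Matching. Preprint, arXiv:2612.17560, 2026.

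\bibitem[S97]{S97} D. Simon. On the Power of Quantum Computation. \emph{SIAM
Journal on Computing 26(5)}, pages 1474--1483, 1997.

\bibitem[V84]{V84} L. Valiant. A Theory of the Learnable. \emph{Communications
of the ACM 27(11)}, pages 1134--1142, 1984.

\end{thebibliography}

\end{document}
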